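# On the Accuracy of a Minimal Spanning Tree in the Optimal Communication Tree Construction Problem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a connected $n$-vertex graph with nonnegative edge weights, each vertex of a spanning tree pays for its heaviest incident tree edge, and the total payment is to be minimized. Erzin, Plotnikov, and Shamardin proved that, for $n\ge3$, a minimal spanning tree with edge weights in $[a,b]$, where $0\le a\le b$ and $b>0$, is a $\left(2-\frac{2a}{a+b+2b/(n-2)}\right)$-approximate solution. We give a proof of a few lines, which yields the stronger estimate $2b/(a+b)$ for every $n\ge2$. As a supplement, we find the exact worst-case ratio over arbitrary weighted graphs for given $n$, $a$, and $b$.

Keywords: *wireless network, minimal spanning tree, symmetric connectivity, approximation ratio*

## INTRODUCTION

A node of a wireless network with adjustable transmitters must spend enough energy to serve the most expensive of its links. Keeping the network connected at the least total expense is an NP-hard problem, known as *Min-Power Symmetric Connectivity* [1]. A common approximate solution is a spanning tree of minimal total edge weight, and it is natural to ask how much energy this choice can waste.

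The factor 2 for this tree goes back to Chen and Huang [4], who studied strong connectivity; see also [7] and the exposition in [3]. Their argument rests on two observations. In a rooted tree, each nonroot vertex pays at least for the edge to its parent; and a maximum of nonnegative numbers does not exceed their sum. Examples on a line show that the factor 2 is asymptotically sharp [1, 3].

Erzin, Plotnikov, and Shamardin [5, Theorem 1] refined this factor in terms of the interval containing the edge weights of the tree. They sort the edges, classify them by the number of their occurrences in the objective function, and estimate the resulting sums by rearrangement. This bounds the ratio by an increasing function of the unknown weight of the tree. A second bound decreases with that weight, and the theorem follows by computing the point where the two meet. We know of no other proof of their estimate.

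Here we show that it suffices to apply the two observations of [4] after subtracting the left endpoint of the interval from all weights. The sorting, the classification, and the balancing of two bounds then disappear, and the limiting estimate of [5] turns out to hold for every number of vertices. Subtracting an unavoidable payment is itself a familiar device: it serves for computing lower bounds in [5, Section 4] and for parameterization in [2]. Our contribution is its use in this estimate.

The whole proof, including asymptotic sharpness, is in Section 2 and invokes no outside results. Section 3 is a supplement on the exact ratio. The inapproximability theorem of [5] is a separate result, which we do not treat.

## 1. STATEMENT OF THE PROBLEM

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge2$ vertices and edge weights $c_{ij}\ge0$. For a spanning tree $T$, let $N_i(T)$ be the set of neighbors of $i$ in $T$, and put

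$$
C(T)=\sum_{(i,j)\in T}c_{ij},\qquad W(T)=\sum_{i\in V}\max_{j\in N_i(T)}c_{ij}.
$$

We say that vertex $i$ *pays* the $i$th term of $W(T)$. Let $T^*$ minimize $W$, and put $W^*=W(T^*)$. Let $P$ be any *minimal spanning tree*, that is, a tree minimizing $C$. When $W^*>0$, put $\varepsilon(P)=W(P)/W^*$.

Throughout, $0\le a\le b$ and $b>0$, and the weights of the edges of $P$ lie in $[a,b]$. No further condition is imposed on the other edges of $G$. The estimates of [5, Theorem 1] are

$$
\varepsilon(P)\le 2-\frac{2a}{a+b+2b/(n-2)}\qquad(n\ge3) \tag{1}
$$

and, in the limit as $n\to\infty$, the bound $2b/(a+b)$.

## 2. THE ACCURACY ESTIMATE

**Lemma 1.** *If every edge of a minimal spanning tree $P$ weighs at least $a$, then*

$$
W(P)+an\le 2W^*.
$$

*Proof.* Since $C(T^*)\ge C(P)\ge a(n-1)$, some edge of $T^*$ weighs at least $a$. Root $T^*$ at an end of this edge. The root pays at least $a$, and every other vertex pays at least the weight of the edge to its parent. Hence $W^*\ge C(T^*)+a\ge C(P)+a$.

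On $P$ the numbers $c_{ij}-a$ are nonnegative, so their maximum at a vertex is at most their sum there. Each edge has two ends, and therefore

$$
W(P)-an=\sum_{i\in V}\max_{j\in N_i(P)}(c_{ij}-a)\le 2\sum_{(i,j)\in P}(c_{ij}-a)=2\bigl(C(P)+a-an\bigr)\le 2W^*-2an.\qquad\square
$$

No vertex of $P$ pays more than $b$, so $n\ge W(P)/b$. By Lemma 1,

$$
2W^*\ge W(P)+an\ge\Bigl(1+\frac ab\Bigr)W(P).
$$

We have arrived at

**Theorem 1.** *Let $n\ge2$, and let the edge weights of a minimal spanning tree $P$ lie in $[a,b]$, where $0\le a\le b$ and $b>0$. Then*

$$
W(P)\le\frac{2b}{a+b}\,W^*=\Bigl(2-\frac{2a}{a+b}\Bigr)W^*. \tag{2}
$$

This contains both estimates of [5]. It is the limiting bound, now valid for all $n$, and adding $2b/(n-2)$ to the last denominator weakens it to (1).

To see that the estimates are attained in the limit, put $k=\lfloor n/2\rfloor$ and split the vertices of the complete graph into a set $A$ of size $n-k$ and a set $B$ of size $k$. Give weight $a$ to the edges inside $A$ and weight $b$ to all others. Take a path through all vertices of $A$ and extend it to a spanning tree in two ways:

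- to obtain $P$, attach the vertices of $B$ to distinct vertices of $A$;
- to obtain $T$, attach them all to one vertex of $A$.

The tree $P$ is minimal, since no spanning tree has more than $n-k-1$ edges inside $A$. The $k$ added edges cover $2k$ vertices in $P$ and $k+1$ vertices in $T$. These vertices pay $b$, and the rest pay $a$. Thus

$$
\varepsilon(P)\ge\frac{W(P)}{W(T)}=\rho_n,\qquad\text{where}\quad \rho_n=\frac{an+2k(b-a)}{an+(k+1)(b-a)}. \tag{3}
$$

As $n\to\infty$, both $\rho_n$ and the right-hand side of (1) tend to $2b/(a+b)$. Hence (1) and (2) are asymptotically sharp for every fixed pair $a,b$.

## 3. THE EXACT RATIO FOR A GIVEN NUMBER OF VERTICES

We now show that the example above is the worst possible. For this finer question we do use the idea of [5] of singling out the edges that are paid for twice. A related bound, through the heavier half of the edges, is discussed in [6].

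Let $a+h$ be the largest edge weight in $P$, so that $0\le h\le b-a$, and put

$$
S=\sum_{(i,j)\in P}(c_{ij}-a).
$$

Delete a heaviest edge from $P$. Some edge of $T^*$ joins the two resulting components, and it weighs at least $a+h$ because $P$ is minimal. Rooting $T^*$ at an end of that edge, as in Lemma 1, gives

$$
W^*\ge C(P)+a+h=an+S+h. \tag{4}
$$

This lower bound, the weight of a minimal tree plus that of its heaviest edge, is a variant of the rooting argument of [4, 7], and we claim no novelty for it.

Let each vertex choose one heaviest incident edge of $P$. Every edge is chosen at most twice, and at most $k=\lfloor n/2\rfloor$ edges are chosen twice. Let $D$ be the sum of $c_{ij}-a$ over the edges chosen twice. Then

$$
W(P)\le an+S+D,\qquad D\le S,\qquad D\le kh. \tag{5}
$$

If $D\le h$, then $W(P)\le W^*\le\rho_nW^*$. Otherwise $h<D\le kh$, so $h>0$, and (4) and (5) give

$$
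\varepsilon(P)-1\le\frac{D-h}{an+D+h}\le\frac{(k-1)h}{an+(k+1)h}\le\frac{(k-1)(b-a)}{an+(k+1)(b-a)}=\rho_n-1.
$$

Here we used that the first fraction is nondecreasing in $D$ and the second is nondecreasing in $h$. Together with (3), this proves

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$
W(P)\le\frac{an+2\lfloor n/2\rfloor(b-a)}{an+(\lfloor n/2\rfloor+1)(b-a)}\,W^*.
$$

*For all admissible $n$, $a$, and $b$, equality holds with $W^*>0$ for some minimal spanning tree of a complete graph with edge weights in $\{a,b\}$.*

**Remark 1.** Estimate (1) is called attainable in [5]. This must be understood in the limiting sense established in Section 2, since equality in (1) never holds for finite $n\ge3$. Indeed, for $a>0$ the constant in (2) is strictly smaller than that in (1). For $a=0$ the right-hand side of (1) equals 2, whereas $\rho_n=2k/(k+1)<2$.

**Remark 2.** No rule for choosing among minimal spanning trees improves the guarantee $\rho_n$. In the example of Section 2, add $\delta>0$ to the weight of every edge outside $P$. Then $P$ becomes the only minimal spanning tree, its weights remain in $[a,b]$, and $W(T)$ grows by at most $n\delta$. Hence $\varepsilon(P)\to\rho_n$ as $\delta\to0$.

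## 4. CONCLUSIONS

For a minimal spanning tree with edge weights in $[a,b]$, the accuracy theorem of Erzin, Plotnikov, and Shamardin follows from the two inequalities $W(P)+an\le2W^*$ and $W(P)\le bn$. The first is the classical factor-2 argument applied to the weights $c_{ij}-a$, and the second is immediate. Together they give the ratio $2b/(a+b)$ for every $n\ge2$. A separate count shows that the exact worst-case ratio over arbitrary weighted graphs is the number $\rho_n$ in (3).

## REFERENCES

1. E. Althaus, G. Calinescu, I. Mandoiu, S. Prasad, N. Tchervenski, and A. Zelikovsky, "Power Efficient Range Assignment for Symmetric Connectivity in Static Ad Hoc Wireless Networks," Wireless Networks **12** (3), 287–299 (2006).
2. M. Bentert, R. van Bevern, A. Nichterlein, and R. Niedermeier, "Parameterized Algorithms for Power-Efficient Connected Symmetric Wireless Sensor Networks," arXiv:1706.03177 (2017).
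3. G. Calinescu, "1.85 Approximation for Min-Power Strong Connectivity," arXiv:1205.3397 (2012).
4. W. T. Chen and N. F. Huang, "The Strongly Connecting Problem on Multihop Packet Radio Networks," IEEE Trans. Commun. **37** (3), 293–295 (1989).
5. A. I. Erzin, R. V. Plotnikov, and Yu. V. Shamardin, "On Some Polynomially Solvable Cases and Approximate Algorithms in the Optimal Communication Tree Construction Problem," J. Appl. Indust. Math. **7** (2), 142–152 (2013).
6. M. de Graaf and B. Manthey, "Probabilistic Analysis of Power Assignments," arXiv:1403.5882 (2014).
7. L. M. Kirousis, E. Kranakis, D. Krizanc, and A. Pelc, "Power Consumption in Packet Radio Networks," Theor. Comput. Sci. **243**, 289–305 (2000).
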